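# EXTREMAL INDICES, REVERSIBILITY, AND THE UNDERESTIMATION OF TAILS BY MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a small extremal index $\theta$ makes a stationary, irreducible, aperiodic Markov chain more likely than not to underestimate the tail of its target. For reversible chains with non-negative spectrum and $\theta\le(3-\sqrt3)/2$, it does so asymptotically, at every level whose expected number of exceedances has a finite positive limit. The constant is best possible, and without reversibility no positive constant works. The conclusion holds for convex functions of Metropolis chains with Gaussian increments, whatever the target. For $\theta=0$, reversibility alone gives underestimation of all increasing tail expectations, by an explicit margin, at levels which the run has a non-vanishing chance of missing.

**Keywords.** Extremal Index; Reversible Markov Chains; MCMC; Median Bias.

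## 1 Introduction

Roberts, Rosenthal, Segers and Sousa (2006) studied the extremal index $\theta$ of the random walk Metropolis (RWM) algorithm. They found $\theta=0$ for long-tailed targets and, under regularity and drift conditions, $0<\theta\le1/2$ for exponential or lighter tails. They suggested that this helps to explain why MCMC output tends to understate the spread of its target.

Their argument concerns the wait for the first exceedance. Yet a stationary chain estimates every tail probability without bias, whatever $\theta$ is: it arrives late but stays long. A systematic effect must therefore be sought in the median. *Does a small extremal index make underestimation more likely than not?*

In general it does not, however small $\theta>0$ may be (Example 5.5). Reversibility changes this. Put
$$\theta_*=\frac{3-\sqrt3}{2}=0.6339\ldots$$
Our main result, Theorem 5.1, concerns reversible chains with non-negative spectrum and $\theta\le\theta_*$. For each fixed $m$, the $m$th largest of $n$ draws then falls short of the true $(1-m/n)$-quantile with limiting probability above $1/2$. For independent draws the inequality is reversed for every $m$. The constant $\theta_*$ cannot be increased.

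When $\theta=0$, no condition on the spectrum is needed, and the statement extends to increasing tail expectations such as the tail contribution to the second moment. If the run misses the tail with limiting probability $e^{-\ell}$, it underestimates with limiting probability at least
$$\frac12+\frac1\pi\int_0^{\pi/4}e^{-4\ell\sin^2x}\,dx .$$
This is optimal up to $e^{-2\ell}/4$. Neither theorem assumes geometric ergodicity.

We know of no earlier result on this question. Compound Poisson limits for exceedance counts go back to Hsing *et al.* (1988), and place no sign on the median bias. Kulik *et al.* (2019) treat lower levels, where the limits are Gaussian. Doukhan *et al.* (2015) describe the maxima of RWM chains with $\theta=0$. Inequalities between mean and median are known for particular families: Poisson and gamma laws (Teicher, 1955; Choi, 1994), Gaussian quadratic forms (Székely and Bakirov, 2003), and generalized hyperbolic laws (Gaunt and Ouimet, 2026). Here we need such inequalities over a whole nonparametric class of cluster laws.

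Two ideas are borrowed. That reversibility produces mixtures of exponential or geometric laws is classical (Keilson, 1979), and our derivation is a resolvent form of Kac's formula (Fitzsimmons and Pitman, 1999). The contour in Lemma 3.2 is the *spine* of Kwaśnicki (2019), who built on Rogers (1983). The main new step is the comparison in section 5, which uses the value of $\theta$ to control an oscillatory integral.

All results are limits as $n\to\infty$ and concern the extreme tail, not the full sample variance. We do not know whether non-negativity of the spectrum can be dropped when $\theta>0$.

Section 2 fixes notation. Section 3 identifies the limit laws of tail sums and gives a formula for their distribution functions. Sections 4 and 5 treat $\theta=0$ and $\theta\le\theta_*$ respectively, and section 6 applies both to the RWM algorithm.

## 2 Preliminaries

**Reversible and positive chains.** Throughout, $\{X_i\}$ is a stationary, $\varphi$-irreducible, aperiodic Markov chain on a countably generated space, with kernel $P$ and stationary law $\Pi$. By Roberts and Rosenthal (2004, Theorem 4) and dominated convergence,
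$$\beta(l):=\int\|P^l(x,\cdot)-\Pi\|_{TV}\,\Pi(dx)\to0,\qquad l\to\infty. \tag{2.1}$$
The chain is *reversible* if $P$ is self-adjoint on $L^2(\Pi)$. We call it *positive* if in addition $\langle f,Pf\rangle\ge0$ for all $f$. Random scan Gibbs, simple slice and hit-and-run samplers are positive (Rudolf and Ullrich, 2013), as are lazy versions and even powers of reversible kernels.

**Extremes.** Let $Y_i=g(X_i)$ for a real measurable $g$, and write
$$\bar F(u)=\Pr[Y_1>u],\qquad M_n=\max_{i\le n}Y_i,\qquad N_n(u)=\sum_{i=1}^n\mathbf 1(Y_i>u).$$
The sequence has *extremal index* $\theta$ if for each $\tau>0$ there are levels $u_n(\tau)$ with $n\bar F(u_n(\tau))\to\tau$ and $\Pr[M_n\le u_n(\tau)]\to e^{-\theta\tau}$. The second limit then holds for all levels satisfying the first, because $|\Pr[M_n\le u]-\Pr[M_n\le v]|\le n|\bar F(u)-\bar F(v)|$.

**Mixtures of exponential jumps.** Let $\mathcal M$ be the weakly compact set of probability measures on $[0,\infty]$. All integrands below are taken to vanish at $\infty$. For $\mu\in\mathcal M$ put
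$$\Lambda_\mu(\lambda)=\int\frac{\lambda\,\mu(da)}{1+a\lambda},\qquad H_\mu(y)=\int\frac{\mu(da)}{1+a^2y^2},$$
$$\theta(\mu)=\int\frac{\mu(da)}{1+a},\qquad \ell(\mu)=\int\frac{\mu(da)}{a}.$$
Let $S^\mu_t$ be the subordinator with $\mathrm E\,e^{-\lambda S_t^\mu}=e^{-t\Lambda_\mu(\lambda)}$. It has drift $\mu(\{0\})$ and makes exponential jumps of mean $a$ at rate $\mu(da)/a$, so its laws belong to the class of Bondesson (1992). For $\mu=\delta_0$ it equals $t$. For $\mu$ uniform on $[0,1]$ it is the gamma process $\Gamma_t$.

Let $K_t^\mu$ be an independent unit Poisson process evaluated at $S^\mu_t$. Then $\mathrm E\,z^{K^\mu_t}=e^{-t\Lambda_\mu(1-z)}$, so $K_t^\mu$ is compound Poisson with a mixture of geometric cluster sizes. We have
$$\Pr[S_t^\mu=0]=e^{-t\ell(\mu)},\qquad \Pr[K^\mu_t=0]=e^{-t\theta(\mu)},\qquad \Pr[K^\mu_m<m]=\Pr[S_m^\mu<\Gamma_m], \tag{2.2}$$
where $m$ is a positive integer and $\Gamma$ is independent of $S^\mu$.

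## 3 Tail sums of reversible chains

We first show that reversibility confines the limits of tail sums to the families just described. Let $\{E_i\}$ be independent standard exponential variables, independent of the chain.

THEOREM 3.1. *Let the chain be reversible, and let $f_n\ge0$ be bounded functions with $n\Pi(f_n)\to\tau\in(0,\infty)$. Every subsequence has a further subsequence along which, for some $\mu\in\mathcal M$ and all $t>0$,*
$$\sum_{i\le nt}E_if_n(X_i)\xrightarrow{d}S^\mu_{\tau t}.$$
*If the chain is positive and the $f_n$ are indicators, then also $\sum_{i\le nt}f_n(X_i)\xrightarrow{d}K^{\mu'}_{\tau t}$ for some $\mu'\in\mathcal M$ and all $t>0$.*

*Proof.* The Laplace transform of the first sum is
$$L_n(t,\lambda)=\mathrm E\prod_{i\le nt}\{1+\lambda f_n(X_i)\}^{-1}.$$
Deleting $l$ factors changes it by at most $\lambda l\,\Pi(f_n)$, and it is Lipschitz in $\lambda$ with constant $nt\,\Pi(f_n)$. Along a subsequence, $L_n$ therefore converges locally uniformly to a continuous function $L$ with $L(0,\lambda)=1$.

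Delete $l$ factors after time $ns$. The two remaining products have covariance at most $\beta(l)$ in absolute value. By (2.1), $L(s+t,\lambda)=L(s,\lambda)L(t,\lambda)$. Hence $L(t,\lambda)=e^{-\tau t\Lambda(\lambda)}$ for some finite $\Lambda$.

To identify $\Lambda$, fix $r>0$ and put $\sigma=1-r/n$ and $f=f_n$. Let $T$ be independent of the chain, with $\Pr[T=j]=(1-\sigma)\sigma^{j-1}$ for $j\ge1$. The function
$$w(x)=\mathrm E\Big[\prod_{i\le T}\{1+\lambda f(X_i)\}^{-1}\,\Big|\,X_1=x\Big]$$
satisfies $(1+\lambda f)w=1-\sigma+\sigma Pw$. With $G=(I-\sigma P)^{-1}$, this reads $w=1-\lambda G(fw)$.

By reversibility, $B=\sqrt f\,G\sqrt f$ is a non-negative self-adjoint operator, and $\sqrt f\,w=(I+\lambda B)^{-1}\sqrt f$. Let $\mu_{n,r}$ be the spectral measure of $B$ at the unit vector $\sqrt{f/\Pi(f)}$. Then
$$1-\Pi(w)=\frac{\lambda\,\Pi(fw)}{1-\sigma}=\frac{n\Pi(f)}{r}\,\Lambda_{\mu_{n,r}}(\lambda).$$
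On the other hand, $\Pi(w)=\mathrm E\,L_n(T/n,\lambda)\to r/\{r+\tau\Lambda(\lambda)\}$. Thus $\Lambda_{\mu_{n,r}}\to r\Lambda/(r+\tau\Lambda)$, and this tends to $\Lambda$ as $r\to\infty$. Since $\mathcal M$ is compact and $\Lambda_\mu(\lambda)$ is continuous in $\mu$, we get $\Lambda=\Lambda_\mu$ for some $\mu\in\mathcal M$.

If the chain is positive, then $G\ge I$. If also $f=\mathbf 1_A$, then $B\ge I$ on the invariant subspace of functions vanishing off $A$. So every $\mu_{n,r}$ lives on $[1,\infty]$, and $\mu$ may be chosen to do so too. Let $\mu'$ be the image of $\mu$ under $a\mapsto a-1$. The generating function of the count is $L_n(t,(1-z)/z)$, and $\Lambda_\mu((1-z)/z)=\Lambda_{\mu'}(1-z)$. □

Both of our questions now take the form: is $S_t^\mu-S_t^\nu$ more likely negative than not? We answer this by moving the Fourier inversion integral to a curve on which the exponent is real. Adding a small Cauchy process keeps that curve away from the real axis.

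Fix $\mu,\nu\in\mathcal M$ and $\varepsilon>0$. Let $Z_t=S^\mu_t-S^\nu_t+\varepsilon C_t$, where $C$ is a standard Cauchy process and the three terms are independent. Define
$$\Delta(y)=y\{H_\mu(y)-H_\nu(y)\},\qquad v(y)=\varepsilon y+\int\frac{ay^2}{1+a^2y^2}\,(\mu+\nu)(da),$$
$$I_t(r)=\int_0^re^{-tv(y)}\sin\{t\Delta(y)\}\,\frac{dy}y .$$

LEMMA 3.2. *There are a smooth function $\alpha:(0,\infty)\to(-\pi/2,\pi/2)$, with the same sign as $-\Delta$, and a smooth increasing bijection $V$ of $(0,\infty)$, such that for all $t>0$,*
$$I_t(r)=-t\int_0^r\alpha e^{-tV}dV\qquad\text{if }\Delta(r)=0\text{ or }r=\infty, \tag{3.1}$$
$$\Pr[Z_t<0]=\frac12+\frac t\pi\int_0^\infty\alpha e^{-tV}dV. \tag{3.2}$$
*With $\alpha=\alpha(\rho)$ and $\xi=\rho(\sin\alpha+i\cos\alpha)$, they satisfy*
$$\int\frac{\mu(da)}{|1-a\xi|^2}-\int\frac{\nu(da)}{|1+a\xi|^2}+\varepsilon\tan\alpha=0, \tag{3.3}$$
$$V(\rho)=\rho^2\int\frac{a\,\mu(da)}{|1-a\xi|^2}+\rho^2\int\frac{a\,\nu(da)}{|1+a\xi|^2}+\frac{\varepsilon\rho}{\cos\alpha}. \tag{3.4}$$

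*Proof.* The function
$$\Phi(\xi)=\int\frac{\xi\,\mu(da)}{1-a\xi}-\int\frac{\xi\,\nu(da)}{1+a\xi}+i\varepsilon\xi$$
is holomorphic in the upper half-plane. For $y>0$ we have $\mathrm E\,e^{iyZ_t}=e^{t\Phi(iy)}$ and $\Phi(iy)=-v(y)+i\Delta(y)$. Fourier inversion gives $\Pr[Z_t<0]=1/2-I_t(\infty)/\pi$, so (3.2) follows from (3.1).

For arbitrary $\rho>0$ and $|\alpha|<\pi/2$, let $D(\rho,\alpha)$ denote the left side of (3.3) and $W(\rho,\alpha)$ the right side of (3.4). Direct calculation gives
$$\operatorname{Im}\Phi=D\operatorname{Im}\xi,\qquad \operatorname{Re}\Phi=D\operatorname{Re}\xi-W. \tag{3.5}$$
Each of the three terms of $D$ is non-decreasing in $\alpha$, and $\partial_\alpha D\ge\varepsilon$. Moreover, $D\ge\varepsilon\tan\alpha-1$ for $\alpha\ge0$, and $D\le\varepsilon\tan\alpha+1$ for $\alpha\le0$.

So $D(\rho,\cdot)$ has a unique zero $\alpha(\rho)$, which is smooth in $\rho$ and satisfies $|\tan\alpha(\rho)|\le1/\varepsilon$. Since $D(\rho,0)=\Delta(\rho)/\rho$, its sign is as claimed.

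On the curve $\alpha=\alpha(\rho)$ we have $\Phi=-V$ with $V\ge\varepsilon\rho$. Since $|1\pm a\xi|\ge\cos\alpha$, we have $|\Phi|=O(\rho)$ in the sector $|\tan\alpha|\le1/\varepsilon$, so $V(0+)=0$. Let dots denote derivatives in $\log\rho$. Along the curve, $-\dot V=\xi\Phi'(\xi)(1-i\dot\alpha)$. Hence
$$\frac{\dot V}{1+\dot\alpha^2}=-\operatorname{Re}\{\xi\Phi'(\xi)\}=\partial_\alpha\operatorname{Im}\Phi=\operatorname{Im}\xi\;\partial_\alpha D>0 .$$

Now integrate $e^{t\Phi(\xi)}d\xi/\xi$ from $ir_0$ to $ir$ and take imaginary parts. Along the imaginary axis the result is $I_t(r)-I_t(r_0)$. By Cauchy's theorem we may instead follow the circle $|\xi|=r_0$ to the curve, then the curve, then the circle $|\xi|=r$.

As $r_0\to0$, the first arc contributes $-\alpha(r_0)+o(1)$. The curve contributes
$$-\int_{r_0}^re^{-tV}d\alpha=\alpha(r_0)+o(1)-\alpha(r)e^{-tV(r)}-t\int_{r_0}^r\alpha e^{-tV}dV.$$
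If $\Delta(r)=0$, then $\alpha(r)=0$ and the last arc is absent. In general $D\operatorname{Re}\xi\le0$ on that arc, so $\operatorname{Re}\Phi\le-\varepsilon r$ there by (3.5), and its contribution vanishes as $r\to\infty$. This proves (3.1). □

## 4 Reversible chains with extremal index zero

When $\theta=0$, no single observation matters in a tail sum. The exponential weights of Theorem 3.1 then average out, and positivity is not needed. For $\ell>0$ put
$$b(\ell)=\frac1\pi\int_0^{\pi/4}e^{-4\ell\sin^2x}dx,$$
so that $b(\ell)\sim1/(4\sqrt{\pi\ell})$ as $\ell\to\infty$.

THEOREM 4.1. *Let the chain be reversible and let $\{Y_i\}$ have extremal index zero. Suppose that $\liminf_n\Pr[M_n\le u_n]\ge e^{-\ell}$ for some $0<\ell<\infty$. Let $w_n$ be non-decreasing functions vanishing on $(-\infty,u_n]$, with $0<\mathrm E\,w_n(Y_1)<\infty$. Then*
$$\liminf_{n\to\infty}\Pr\Big[\frac1n\sum_{i=1}^nw_n(Y_i)<\mathrm E\,w_n(Y_1)\Big]\ge\frac12+b(\ell).$$

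The theorem rests on the following inequality.

LEMMA 4.2. *If $\mu\in\mathcal M$ and $\ell(\mu)\le\ell$, then $\Pr[S^\mu_1<1]\ge1/2+b(\ell)$.*

*Proof.* Let $c=\mu([0,\infty))$. If $c=0$, then $S_1^\mu=0$. Otherwise $S^\mu_1/c$ is a variable of the same kind, with the same jump rate and no mass at infinity. So we may assume $c=1$.

Apply Lemma 3.2 with $\nu=\delta_0$ and $\varepsilon\le1/2$. Since $\mu(\{0\})=0$, we have $\Delta<0$ and hence $\alpha>0$.

Consider a $\rho$ with $\alpha=\alpha(\rho)\le\pi/4$, and put $\omega(da)=|1-a\xi|^{-2}\mu(da)$. By (3.3), $\omega$ has mass $1-\varepsilon\tan\alpha\ge1/2$. Since $|1-a\xi|^2\ge(1+a^2\rho^2)/4$, it follows that $H_\mu(\rho)\ge1/8$. Therefore $\rho\le\rho_0$, for a constant $\rho_0$ which does not depend on $\varepsilon$.

Write $s=a\rho/(2\sin\alpha)$, so that $|1-a\xi|^2=1-4s(1-s)\sin^2\alpha$. Comparing the masses of $\mu$ and $\omega$ gives
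$$4\sin^2\alpha\int s(s-1)\,d\omega=\varepsilon\tan\alpha .$$
With $\gamma=2-4\sin^2\alpha\in[0,2]$, we obtain
$$\begin{aligned}
4\ell(\mu)\sin^2\alpha-\rho^2\int a\,d\omega&=2\rho\sin\alpha\int\Big\{\frac{(1-s)^2}s+\gamma(1-s)\Big\}d\omega\\
&\ge2\gamma\rho\sin\alpha\int s(1-s)\,d\omega\ \ge\ -\frac{\varepsilon\rho}{\cos\alpha}.
\end{aligned}$$
By (3.4), then, $V\le4\ell\sin^2\alpha+3\varepsilon\rho_0$ whenever $\alpha\le\pi/4$.

So for $0<x<\pi/4$ we have $\alpha>x$ wherever $V>4\ell\sin^2x+3\varepsilon\rho_0$. By (3.2) and Fubini's theorem, $\Pr[Z_1<0]\ge1/2+e^{-3\varepsilon\rho_0}b(\ell)$. Let $\varepsilon\to0$, noting that $S^\mu_1$ has no atom at $1$. □

*Proof of Theorem 4.1.* Put $f_n=w_n\circ g/\{n\mathrm E\,w_n(Y_1)\}$ and $T_n=\sum_{i\le n}f_n(X_i)$, so that $\mathrm E\,T_n=1$.

Fix $\delta>0$ and $\tau>1/\delta$. The event $f_n(X_1)>\delta$ says that $Y_1$ lies in an upper half-line, and it has probability at most $1/(n\delta)$. For large $n$, that half-line is contained in $(u_n(\tau),\infty)$. As $\theta=0$, it follows that $\max_{i\le n}f_n(X_i)\to0$ in probability.

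Let $\tilde f_n=\min(f_n,c_n)$, with $c_n\ge1$ so large that $n\Pi(\tilde f_n)\to1$. Condition on a path with $\max_{i\le n}f_n(X_i)\le\delta\le1$. Then $\sum_{i\le n}E_i\tilde f_n(X_i)$ has mean $T_n$ and variance at most $\delta T_n$. Its difference from $T_n$ therefore tends to zero in probability.

By Theorem 3.1, any subsequence has a further one along which $T_n\xrightarrow{d}S_1^\mu$. Along it, the portmanteau theorem gives
$$e^{-\ell(\mu)}=\Pr[S^\mu_1=0]\ge\limsup\Pr[T_n=0]\ge e^{-\ell}$$
and $\liminf\Pr[T_n<1]\ge\Pr[S_1^\mu<1]$. Now apply Lemma 4.2. □

EXAMPLE 4.3. From $x>0$, let the chain stay put with probability $x/(1+x)$. Otherwise let it draw afresh from the density proportional to $e^{-y}/(1+y)$. It is reversible, $\Pi$ is standard exponential, and we take $Y_i=X_i$.

Fresh draws above $u$ occur at a rate asymptotic to $e^{-u}/u$, so $\theta=0$. Choose $u_n$ with $ne^{-u_n}/u_n\to\ell$. The number of such draws is asymptotically Poisson with mean $\ell$, and their holding times divided by $u_n$ are asymptotically standard exponential. With $J,J'$ independent Poisson variables of mean $\ell$,
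$$\Pr[N_n(u_n)<n\bar F(u_n)]\to\Pr[J\le J']=\frac12+\frac1\pi\int_0^{\pi/2}e^{-4\ell\sin^2x}dx .$$
This exceeds the bound of Theorem 4.1 by at most $e^{-2\ell}/4$.

## 5 Positive chains with small extremal index

At levels with a bounded expected number of exceedances, the count remains discrete. Clustering must then be strong enough to overcome the opposite bias of the Poisson law.

THEOREM 5.1. *Let the chain be positive and let $\{Y_i\}$ have extremal index $\theta\le\theta_*$. If $n\bar F(u_n)\to\tau\in(0,\infty)$, then*
$$\liminf_{n\to\infty}\Pr[N_n(u_n)<n\bar F(u_n)]>\frac12. \tag{5.1}$$

If $\bar F(u_n)=m/n$, the event in (5.1) says that the $m$th largest observation is at most $u_n$. This is the form quoted in the introduction.

The proof uses (3.2) with $S^\nu=\Gamma$. Now $\alpha$ can take both signs, and we must show that its positive part wins. We compare $H_\mu$ with
$$H_*(y)=\frac3{3+y^2},$$
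which corresponds to the point mass at $1/\sqrt3$, that is, to geometric clusters with extremal index $\theta_*$. The next lemma makes this comparison linear.

LEMMA 5.2. *For $y>0$ and $0\le h\le1$,*
$$\sin\{2(yh-\arctan y)\}\le\frac{2y\{h-H_*(y)\}}{3-2h}. \tag{5.2}$$

*Proof.* Put $\phi=\arctan y$, $x=yh$, $x_*=yH_*(y)$ and $R=\sqrt{1+y^2}$. The classical inequality $\phi\ge3\sin\phi/(2+\cos\phi)=3y/(1+2R)$ yields
$$\phi-x_*\ge\frac{3y(R-1)^2}{(1+2R)(R^2+2)}\ge0,\qquad y-\phi\le\frac{2y(R-1)}{1+2R}. \tag{5.3}$$

Suppose first that $x\le x_*$. By concavity of the sine on $[0,\pi]$,
$$\sin\{2(\phi-x)\}\ge\Big(1-\frac x{x_*}\Big)\sin2\phi=\frac{2(x_*-x)}{3-2H_*(y)}\ge\frac{2(x_*-x)}{3-2h},$$
which is (5.2). If $x_*\le x\le\phi$, the left side of (5.2) is non-positive and the right side is non-negative.

Finally let $x>\phi$, and put $u=2(x-\phi)$ and $u'=\min(u,1)$. We need $(3-2h)\sin u-u\le2(\phi-x_*)$. Since $3-2h=1+\{2(y-\phi)-u\}/y\ge1$ and $\sin u\le u'$, it suffices to show that
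$$\frac{u'\{2(y-\phi)-u'\}}y\le2(\phi-x_*). \tag{5.4}$$

If $R\le2.8$, bound the left side by $(y-\phi)^2/y$. By (5.3), inequality (5.4) then follows from $2R^2-6R+1\le0$, which holds on $[1,2.8]$.

If $R>2.8$, then $R-0.2\le y\le R$ and $y-\phi>1$. The left side of (5.4) is largest at $u'=1$, where it is at most $4(R-1)/(1+2R)-1/R$. By (5.3) it is enough that
$$6R(R-0.2)(R-1)^2-(4R^2-6R-1)(R^2+2)\ge0.$$
This expression equals $R(2R^3-7.2R^2+1.4R+10.8)+2$. The cubic is positive at $2.8$ and increasing beyond it. □

LEMMA 5.3. *If $\mu\in\mathcal M$ and $\theta(\mu)\le\theta_*$, then $\Pr[K^\mu_m<m]>1/2$ for every integer $m\ge1$.*

*Proof.* Write $\theta=\theta(\mu)<0.64$. For $m=1$ the probability is $e^{-\theta}>1/2$. For $m=2$, Jensen's inequality shows that it is
$$e^{-2\theta}\Big\{1+2\int\frac{\mu(da)}{(1+a)^2}\Big\}\ge e^{-2\theta}(1+2\theta^2)>0.505, \tag{5.5}$$
since $e^{-2\theta}(1+2\theta^2)$ is decreasing. For the other values of $m$, apply Lemma 3.2 with $\nu$ uniform on $[0,1]$. With $H=H_\mu$, we then have $\Delta(y)=yH(y)-\arctan y$.

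*Step 1: $H$ crosses $H_*$ at most once.* Let $y<y'$. The map
$$\chi(h)=\frac{h}{h+(1-h)(y'/y)^2}$$
is convex and increasing on $[0,1]$, and it sends $(1+a^2y^2)^{-1}$ to $(1+a^2y'^2)^{-1}$ for every $a$. Thus $H(y')\ge\chi(H(y))$, whereas $H_*(y')=\chi(H_*(y))$. So there is $y_0\in[0,\infty]$ with $H\le H_*$ on $(0,y_0)$ and $H\ge H_*$ on $(y_0,\infty)$.

Since $\int_0^\infty(1+a^2y^2)^{-1}(1+y^2)^{-1}dy=\pi/\{2(1+a)\}$, we have
$$\int_0^\infty\frac{H-H_*}{1+y^2}\,dy=\frac\pi2(\theta-\theta_*)\le0 .$$
By the single crossing, the same integral over $(0,r)$ is non-positive for every $r$.

*Step 2: $I_2\le0$.* Put $\kappa=1/\{3-2H(y_0)\}$, interpreted as a limit if $y_0$ is $0$ or $\infty$. Because $H$ is non-increasing, $(H-H_*)/(3-2H)\le\kappa(H-H_*)$ on both sides of $y_0$. By Lemma 5.2 and Step 1,
$$J(r):=\int_0^r\frac{\sin\{2\Delta(y)\}}{y(1+y^2)}\,dy\le2\kappa\int_0^r\frac{H-H_*}{1+y^2}\,dy\le0 .$$
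The contribution of $\nu$ to $v(y)$ is $\frac12\log(1+y^2)$. Hence $I_2(r)=\int_0^rU\,dJ$, where $U(y)=(1+y^2)e^{-2v(y)}$ is positive and non-increasing. Integration by parts gives $I_2(r)\le0$ for all $r\le\infty$.

*Step 3: from $t=2$ to $t>2$.* Let $A(r)=\int_0^r\alpha e^{-2V}dV$. By (3.1) and Step 2, $A\ge0$ at infinity and at every zero of $\Delta$, and $A(0)=0$. On each interval where $\Delta\ne0$, the sign of $\alpha$ is constant and $A$ is monotone. So $A\ge0$ everywhere.

For $t>2$, integrating (3.2) by parts gives
$$\frac{\Pr[Z_t<0]-1/2}{t(t-2)}=\frac1\pi\int_0^\infty A\,e^{-(t-2)V}dV .$$
Let $\varepsilon\to0$. As $S_t^\mu-\Gamma_t$ has no atoms, the left side tends to
$$Q(t)=\frac{\Pr[S^\mu_t<\Gamma_t]-1/2}{t(t-2)}.$$
Thus $Q\ge0$, and the Cauchy–Schwarz inequality gives $Q((s+t)/2)^2\le Q(s)Q(t)$ for $s,t>2$.

If $Q(s)=0$ for some $s>2$, then $Q$ vanishes on $(s/2+1,\infty)$ and, by iteration, on $(2,\infty)$. Letting $t\downarrow2$ would give $\Pr[S_2^\mu<\Gamma_2]=1/2$, contrary to (2.2) and (5.5). So $Q>0$, and (2.2) completes the proof. □

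*Proof of Theorem 5.1.* Take a subsequence along which the lower limit in (5.1) is attained. By Theorem 3.1, $N_n(u_n)\xrightarrow{d}K^\mu_\tau$ along a further subsequence. Comparing the probabilities of zero gives $\theta(\mu)=\theta$.

Let $m=\lceil\tau\rceil$. For large $n$ we have $n\bar F(u_n)>m-1$. The lower limit is therefore at least $\Pr[K_\tau^\mu<m]\ge\Pr[K^\mu_m<m]$, which exceeds $1/2$ by Lemma 5.3. □

The next two examples show that neither the threshold nor reversibility can be given up.

EXAMPLE 5.4. Let $\Pi$ be a continuous law on $\mathbb R$, let $Y_i=X_i$, and let $P(x,\cdot)=(1-\theta)\delta_x+\theta\Pi$. This chain is positive and uniformly ergodic. Its extremal index is $\theta$, and $N_n(u_n(\tau))$ converges in distribution to $K_\tau=K_\tau^\mu$ with $\mu=\delta_{1/\theta-1}$.

The second and third cumulants of $K_1$ are $\kappa_2=(2-\theta)/\theta$ and $\kappa_3=(6-6\theta+\theta^2)/\theta^2$. The Edgeworth expansion for lattice sums (Feller, 1971, section XVI.4) gives
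$$\Pr[K_m<m]=\frac12+\frac{\kappa_3/(6\kappa_2)-1/2}{\sqrt{2\pi\kappa_2m}}+o(m^{-1/2}),$$
where
$$\frac{\kappa_3}{6\kappa_2}-\frac12=\frac{2\theta^2-6\theta+3}{3\theta(2-\theta)}.$$
This is negative for $\theta_*<\theta\le1$. For such $\theta$, all large $m$, and $\tau$ slightly below $m$, we get $\Pr[K_\tau>\tau]>1/2$. The chain then overestimates more often than not.

EXAMPLE 5.5. Let $\{W_i\}$ be independent uniform variables, and fix $k\ge2$. The chain $X_i=(W_i,\dots,W_{i-k+1})$ is uniformly ergodic but not reversible. The moving maximum $Y_i=\max(W_i,\dots,W_{i-k+1})$ has extremal index $1/k$, and all its limiting clusters have size $k$. For $k\log2<\tau<k$, the limiting probability of overestimation is $1-e^{-\tau/k}>1/2$.

## 6 Metropolis chains

Let $\{X_i\}$ be an RWM chain on $\mathbb R^d$ with target density $p$ and symmetric increment density $q$, satisfying the standing assumptions of section 2. It is reversible. Part (i) below needs no tail condition on $p$, nor even the existence of an extremal index.

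THEOREM 6.1. *(i) Suppose that $q$ has a non-negative Fourier transform and that $g$ is convex. Then (5.1) holds whenever $n\bar F(u_n)\to\tau\in(0,\infty)$.*

*(ii) Suppose that $d=1$, $g(x)=x$, $\bar F>0$ everywhere, and $\bar F(u+1)/\bar F(u)\to1$ as $u\to\infty$. Then, for any $q$, the conclusion of Theorem 4.1 holds for all $u_n$, $\ell$ and $w_n$ as described there.*

*Proof.* (i) The chain is positive, by a known argument (Baxendale, 2005; Rudolf and Ullrich, 2013). Indeed, discarding the rejection term and writing $f_s=f\mathbf 1(p>s)$,
$$\begin{aligned}
\langle f,Pf\rangle&\ge\iint f(x)f(y)q(y-x)\min\{p(x),p(y)\}\,dx\,dy\\
&=\int_0^\infty\iint f_s(x)f_s(y)q(y-x)\,dx\,dy\,ds\ \ge\ 0 .
\end{aligned}$$

If $g(x)>u$, at most one of the points $x+z$ and $x-z$ lies in the convex set $\{g\le u\}$. Hence $\Pr[Y_2\le u\mid Y_1>u]\le1/2$. Decomposing according to the last exceedance gives $\Pr[M_j>u]\le(j+1)\bar F(u)/2$.

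Take $j=\lfloor nt\rfloor$ and $u=u_n$. Any limit $K^\mu$ supplied by Theorem 3.1 then satisfies $1-e^{-\tau t\theta(\mu)}\le\tau t/2$ for all $t>0$. Letting $t\to0$ gives $\theta(\mu)\le1/2<\theta_*$. Conclude as in the proof of Theorem 5.1.

(ii) Under these conditions the extremal index is zero, by Roberts *et al.* (2006, Theorem 3.1). □

Part (i) covers Gaussian and Student increments, with $g$ a coordinate or a norm. In part (ii), if the target has finite variance, one may take $u_n\ge0$ and $w_n(y)=y^2\mathbf 1(y>u_n)$. The run is then, in the limit, more likely than not to understate the contribution of that tail to the second moment.
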